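# Approximation Threshold of the Persistency Model and Its Applications in Project Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The persistency model gives the largest expected optimal value of an integer program whose objective coefficients are known only through their marginal distributions, or their means and variances. For variables in $\{0,\dots,K\}$, Natarajan, Song, and Teo (2009) gave an exact formulation in a lifted space and a weaker, compact relaxation in the original space. We show that the relaxation has the best possible worst-case ratio, unless P = NP. For every $K\ge2$ and every common marginal specification with positive mean, we determine this ratio. It is $2-1/K$ for uniform $[0,1]$ coefficients and $1+\ln K$ for exponential coefficients. Any smaller ratio is NP-hard to achieve, on implicitly described regions over which the deterministic problem is solvable in polynomial time. Under the Unique Games Conjecture and for nonnegative coefficients, the same threshold holds for the linear time–cost trade-off problem, whose constraints are totally unimodular. If the coefficients are also continuously distributed, the persistence values are hard to estimate, in both settings, with mean absolute error at most any constant below $1/2$.

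*Key words*: persistency; marginal distributions; integer programming; hardness of approximation; project management

## 1. Introduction

Let $\mathcal X$ be a nonempty subset of $\{0,1,\dots,K\}^n$, and let

$$Z(\tilde{\mathbf c})=\max\{\tilde{\mathbf c}'\mathbf x:\mathbf x\in\mathcal X\}. \tag{1}$$

The joint distribution of $\tilde{\mathbf c}$ is known only to lie in a set $\Theta$ defined by marginal information. The persistency model of Natarajan et al. (2009) asks for

$$Z^*=\max_{\theta\in\Theta}E_\theta(Z(\tilde{\mathbf c})) \tag{2}$$

and for the *persistence values* $P_{\theta^*}(x_i^*(\tilde{\mathbf c})=k)$, where $\theta^*$ attains (2) and $\mathbf x^*(\tilde{\mathbf c})$ attains (1).

For $K=1$, problem (2) is a concave program over the convex hull $CH(\mathcal X)$, so it is tractable whenever (1) is. For $K\ge2$, Natarajan et al. (2009) offer two programs. One is exact, but it needs the convex hull of a binary expansion of $\mathcal X$. The other needs only $CH(\mathcal X)$, but it gives an upper bound. They observe that this bound is weak, strengthen it by a cutting plane in an example, and ask for classes of problems whose expanded hull can be computed efficiently.

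We determine how much any efficient method can gain over the weak bound. In terms of the worst-case ratio, and unless P = NP, it can gain nothing. This holds separately for each $K\ge2$ and each marginal distribution with finite positive mean.

## 2. Problem Formulation

All coefficients share the same marginal information, which is fixed and is not part of the input. In the marginal distribution model (MDM), each $\tilde c_i$ has distribution function $F$ with finite mean $\mu$. In the marginal moment model (MMM), each has mean $\mu$ and standard deviation $\sigma>0$. For $t\in[0,1]$, let

$$G(t)=\int_{1-t}^1F^{-1}(s)\,ds\quad\text{(MDM)},\qquad G(t)=\mu t+\sigma\sqrt{t(1-t)}\quad\text{(MMM)}.$$

In both models $G$ is continuous and concave, with $G(0)=0$ and $G(1)=\mu$.

Let $y=(y_0,\dots,y_K)$ be a law on $\{0,\dots,K\}$ with mean $m(y)$, variance $v(y)$, and tail probabilities $t_k=\sum_{j\ge k}y_j$. Define the continuous concave function

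$$\varphi(y)=\sum_{k=1}^KG(t_k)\quad\text{(MDM)},\qquad \varphi(y)=\mu\,m(y)+\sigma\sqrt{v(y)}\quad\text{(MMM)}.$$

Let $\mathcal Y$ be the binary expansion of $\mathcal X$. Its convex hull consists of the lists $(y^1,\dots,y^n)$ of coordinate laws of random points of $\mathcal X$. Theorem 1 and Proposition 2 of Natarajan et al. (2009) can then be written as

$$Z^*=\max\Big\{\sum_i\varphi(y^i):(y^1,\dots,y^n)\in CH(\mathcal Y)\Big\}. \tag{3}$$

No density is needed for (3). If $x_i$ has law $y^i$, then $E(\tilde c_ix_i)\le\varphi(y^i)$. Equality holds for the comonotone coupling in the MDM. In the MMM it holds when $\tilde c_i$ is an increasing affine function of $x_i$, or when $x_i$ is constant. Given a random point of $\mathcal X$, these couplings can be arranged for all $i$ at once.

The *compact relaxation* is

$$Z_0^*=\max\Big\{\sum_iU(x_i):\mathbf x\in CH(\mathcal X)\Big\},\qquad U(m)=K\,G(m/K). \tag{4}$$

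For the MDM this is their Proposition 1, and we use the same formula for the MMM. If (1) is solvable in polynomial time and $G$ can be evaluated efficiently, the ellipsoid method solves (4) to any fixed relative accuracy in polynomial time.

Tractability in the 0-1 case goes back to Meilijson and Nadas (1979), Weiss (1986), and Bertsimas et al. (2006). Mak et al. (2015) solved a marginal moment model for appointment scheduling, which is not a 0-1 problem. The closest work to ours is Chen et al. (2022). They proved that computing the bound is NP-hard for general polytopes, and gave sufficient conditions for tractability. Altschuler and Boix-Adserà (2021) proved hardness of exact and additively approximate computation for other multimarginal transport problems. We know of no earlier result that identifies the best ratio for (2) as a function of $K$ and the marginal distribution.

We add three things to this literature. First, we find that ratio and show that (4) attains it. Second, we obtain the same threshold on totally unimodular project networks, under the Unique Games Conjecture. Third, we prove an optimal inapproximability bound for the persistence values.

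Our network reduction builds on the layered long codes that Svensson (2013), following Bansal and Khot (2009), used for the *discrete* time–cost trade-off problem. There the deterministic problem is hard, whereas ours is a linear program. The combination of Russo's formula with Friedgut's theorem is due to Dinur and Safra (2005); see also Khot and Regev (2008). Our second reduction hides solutions in a list-decodable code, an idea that Dobzinski and Vondrák (2012) used for submodular maximization.

A *unique game* is a bipartite multigraph with a permutation $\pi$ of $[R]=\{1,\dots,R\}$ on each edge $(u,v)$. A labeling $\ell$ of the vertices satisfies the edge if $\ell(v)=\pi(\ell(u))$. The value of the game is the largest fraction of edges satisfied by one labeling.

We call a problem *UG-hard* if there are $\eta,\delta>0$ such that, for every fixed $R$, distinguishing value at least $1-\eta$ from value at most $\delta$ reduces to it in polynomial time. Under the Unique Games Conjecture (Khot 2002), UG-hard problems are NP-hard. A proof of the conjecture has been announced (OpenAI 2026). None of our arguments depends on it.

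## 3. Main Results

### 3.1. Accuracy of the Compact Relaxation

Fix the mean $m$ of a law $y$. We claim that

$$L(m)\le\varphi(y)\le U(m),\qquad L(m)=\lfloor m\rfloor\mu+G(m-\lfloor m\rfloor). \tag{5}$$

In the MDM, the tails lie in $[0,1]$ and sum to $m$. Under these constraints, the concave sum $\sum_kG(t_k)$ is largest when the $t_k$ are equal, and smallest when at most one is fractional. In the MMM, the variance lies between $f(1-f)$ and $m(K-m)$, where $f=m-\lfloor m\rfloor$. This proves (5).

The law on $\{0,K\}$ with mean $m$ attains $U(m)$. It is the only law of that mean to do so in the MMM. The same is true in the MDM when $F$ is continuous, because $G$ is then strictly concave.

Suppose that $\mu>0$. Concavity gives $G(t)\ge\mu t$, so we may define

$$\rho_K=\sup_{0<t\le1}\frac{K\,G(t/K)}{G(t)}. \tag{6}$$

This is finite, since $G$ is nondecreasing near zero. In the MDM, the quotient is the mean of the top $t/K$ fraction of $F$ divided by the mean of its top $t$ fraction.

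**Proposition 1.** *Under either model, if $\mu>0$, then $Z^*\le Z_0^*\le\rho_KZ^*$.*

*Proof.* Every point of $CH(\mathcal X)$ is the mean of a random point of $\mathcal X$. Hence (3) and (5) give

$$\max_{\mathbf x\in CH(\mathcal X)}\sum_iL(x_i)\le Z^*\le Z_0^*.$$

For $m\le1$ we have $U(m)\le\rho_KG(m)=\rho_KL(m)$. For $m\ge1$, concavity gives $U(m)\le mU(1)\le\rho_K\mu m\le\rho_KL(m)$. □

The proof works coordinate by coordinate. It therefore also covers different marginals with positive means, using the largest of their ratios.

### 3.2. Flat and Polarized Regions

The relaxation treats each variable as if it took only the values $0$ and $K$. We show that it is hard to tell whether this is almost exactly achievable or almost entirely false. Write $\bar x=\frac1n\sum_ix_i$, and let $0<m\le1$.

- A region is *$(m,\varepsilon)$-flat* if each of its points has $|\bar x-m|\le\varepsilon$ and at most $\varepsilon n$ coordinates greater than $1$.
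- A region is *$(m,\varepsilon)$-polarized* if each of its points has $\bar x\le m+\varepsilon$, and some random point of it has at least $(1-\varepsilon)n$ coordinates that each equal $K$ with probability $m/K$ and $0$ otherwise.

A *project network* is an acyclic digraph with an integer deadline $T$. Each arc is either a *fixed* activity of duration $0$ or $1$, or one of $n$ *flexible* activities. A *schedule* $S$ assigns a time in $\{0,\dots,T\}$ to each node. The difference $S(\text{head})-S(\text{tail})$ must be at least the duration on each fixed activity, and at least $0$ on each flexible one. Let $\tau(S)$ be the vector of these differences on the flexible activities, and define

$$\mathcal X^{\le}=\{\mathbf x\in\{0,\dots,K\}^n:\mathbf x\le\tau(S)\text{ for some }S\},$$

$$\mathcal X^{=}=\{\mathbf x\in\{0,\dots,K\}^n:\mathbf x=\tau(S)\text{ for some }S\}.$$

Problem (1) over $\mathcal X^{\le}$ is the linear time–cost trade-off problem (Fulkerson 1961, Kelley 1961). In $\mathcal X^=$, each flexible activity must fill its time slot. Both constraint systems in $(\mathbf x,S)$ are totally unimodular, so both convex hulls have explicit formulations of linear size.

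We also use the set $\mathcal X^+$ of coordinatewise truncations $\min\{\tau(S),K\}$. It satisfies $\mathcal X^=\subseteq\mathcal X^+\subseteq\mathcal X^{\le}$. The regions $\mathcal X^+$ and $\mathcal X^{\le}$ have the same optimal value when $\mathbf c\ge0$, and the same optimal solutions when all $c_i>0$.

**Theorem 1.** *Fix $K\ge2$, a rational $m\in(0,1]$, and $\varepsilon>0$. It is UG-hard to distinguish project networks for which $\mathcal X^=$ and $\mathcal X^+$ are both $(m,\varepsilon)$-polarized from those for which both are nonempty and $(m,\varepsilon)$-flat.*

*Proof.* A good labeling yields schedules that advance in jumps of $K$ with a random phase. When no good labeling exists, the deadline forces almost all advances to be $0$ or $1$. The details are in the appendix. □

For implicitly described regions, no conjecture is needed.

**Theorem 2.** *Fix $K\ge2$, $\varepsilon>0$, and $m=Kp/N\in(0,1]$, where $p$ is an integer and $N$ is prime. With each 3-CNF formula $\Phi$ one can associate a nonempty region $\mathcal X_\Phi\subseteq\{0,\dots,K\}^n$, with $n$ polynomial in the size of $\Phi$, such that:*

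1. *Given $\Phi$ and any rational $\mathbf c$, problem (1) is solvable in polynomial time.*
2. *$\mathcal X_\Phi$ is $(m,\varepsilon)$-polarized if $\Phi$ is satisfiable, and $(m,\varepsilon)$-flat otherwise.*

*Proof.* The construction is given in the appendix. □

### 3.3. The Approximation Threshold

For $(y^1,\dots,y^n)\in CH(\mathcal Y)$, let $\bar y=\frac1n\sum_iy^i$. Concavity gives $\sum_i\varphi(y^i)\le n\varphi(\bar y)$.

In a flat region, $\bar y$ has mean within $\varepsilon$ of $m$ and mass at most $\varepsilon$ above $1$. As $\varepsilon\to0$, it therefore approaches the Bernoulli law with mean $m$, at which $\varphi$ equals $G(m)$. In a polarized region, at least $(1-\varepsilon)n$ terms of (3) can be made equal to $U(m)$. The other terms are nonnegative if $\mu\ge0$. Thus, for $\mu\ge0$,

$$\frac{Z^*}{n}\le G(m)+o(1)\ \ \text{(flat)},\qquad \frac{Z^*}{n}\ge(1-\varepsilon)U(m)\ \ \text{(polarized)}, \tag{7}$$

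where $o(1)\to0$ as $\varepsilon\to0$, uniformly over regions and dimensions.

**Theorem 3.** *Fix $K\ge2$, either model with $\mu>0$, and $1\le\alpha<\rho_K$. Computing a number in $[Z^*,\alpha Z^*]$ is*

*(a) NP-hard on a family of regions for which (1) is solvable in polynomial time;*

*(b) UG-hard on the regions $\mathcal X^=$ of project networks;*

*(c) UG-hard on the regions $\mathcal X^{\le}$, under the MDM with nonnegative coefficients.*

*If instead $\mu=0$ and the coefficients are not constant, (a) and (b) hold for every constant $\alpha\ge1$.*

*Proof.* The values of $m$ allowed in Theorem 2 are rational and dense in $(0,1]$. By continuity, one of them has $U(m)>\alpha G(m)$. This is also true when $\mu=0$, since then $G(1)=0<U(1)$. For small $\varepsilon$, (7) shows that comparing the output with a fixed rational multiple of $n$ separates flat from polarized regions. Now apply Theorem 2 for (a), Theorem 1 with $\mathcal X^=$ for (b), and Theorem 1 with $\mathcal X^+$ for (c). □

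### 3.4. Persistence Values

Proposition 1 approximates $Z^*$ within a constant factor. For the persistence values, the trivial estimate is already best possible. Let

$$\bar P=\frac1n\sum_iP_{\theta^*}(x_i^*(\tilde{\mathbf c})=1).$$

**Theorem 4.** *Fix $K\ge2$ and $0<\zeta<1/2$. Assume $\mu\ge0$, and under the MDM assume also that $F$ is continuous with $F(0)\le1/2$. In each of the senses (a)–(c) of Theorem 3, it is hard to distinguish $\bar P\le\zeta$ from $\bar P\ge1-\zeta$. In the hard instances, the relevant inequality holds for every extremal $\theta^*$ and every tie-breaking rule.*

*Proof.* Let $y^i$ be the law of $x_i^*(\tilde{\mathbf c})$ under $\theta^*$, so that $\bar P=\bar y_1$. Let $(m,\varepsilon)\to(1,0)$. Along any sequence of flat regions, $\bar y$ tends to the point mass at $1$.

Along a sequence of polarized regions, $\varphi(\bar y)\ge Z^*/n\ge(1-\varepsilon)U(m)$ and $m(\bar y)\le m+\varepsilon$. The hypotheses make $G$ nondecreasing on $[0,1/2]$, so $U$ is nondecreasing on $[0,1]$. Every limit point $y$ of $\bar y$ therefore satisfies

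$$\varphi(y)\ge U(1)\ge U(m(y))\ge\varphi(y).$$

By the equality case of (5), $y$ is supported on $\{0,K\}$, so $y_1=0$.

Hence any fixed admissible $(m,\varepsilon)$ close enough to $(1,0)$ gives the stated separation, and Theorems 1 and 2 apply. In case (c), the coefficients are almost surely positive, so $\mathcal X^{\le}$ may be replaced by $\mathcal X^+$. □

Estimating each of these $n$ persistence values by $1/2$ gives mean absolute error at most $1/2$. Theorem 4 makes every smaller constant hard to guarantee.

## 4. Applications: Project Scheduling

Suppose that each flexible activity has normal duration $K$ and can be shortened at a cost of $\tilde c_i$ per period. The manager observes the costs and then meets the deadline as cheaply as possible. With $\mathcal X=\mathcal X^{\le}$, the value $Z(\tilde{\mathbf c})$ is the saving relative to shortening every activity fully. The persistence values are the distributions of the chosen durations.

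**Example 1.** Let the costs be exponential. If $K=1$, the compact program is exact. If $K=2$, it overestimates $Z^*$ by a factor of at most $1+\ln2\approx1.693$, and any smaller factor is UG-hard to achieve. This applies to every strengthening that can be solved in polynomial time, whether by cutting planes, extended formulations, or semidefinite constraints. It is also UG-hard to decide whether, in expectation under $\theta^*$, at most 1% or at least 99% of the flexible activities are shortened by exactly one period.

**Example 2.** Table 1 evaluates (6) for several specifications.

**Table 1. Approximation thresholds**

| Marginal information | $G(t)$ | $\rho_K$ |
|---|---|---|
| Uniform on $[0,1]$ | $t-t^2/2$ | $2-1/K$ |
| Exponential with mean $\mu$ | $\mu t(1-\ln t)$ | $1+\ln K$ |
| Pareto on $[1,\infty)$ with shape $a>1$ | $\frac{a}{a-1}t^{1-1/a}$ | $K^{1/a}$ |
| Bernoulli with mean $1/K$ | $\min\{t,1/K\}$ | $K$ |
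| Mean $\mu>0$, standard deviation $\sigma$ | $\mu t+\sigma\sqrt{t(1-t)}$ | $\max\{\sqrt K,\ 1+\frac\sigma\mu\sqrt{K-1}\}$ |

In the first four rows, the quotient in (6) is nondecreasing in $t$, so the supremum is attained at $t=1$. In the last row, the substitution $z=\sqrt{1/t-1}$ turns it into

$$\frac{\mu+\sigma\sqrt{Kz^2+K-1}}{\mu+\sigma z}.$$

A convex function divided by a positive affine one is quasiconvex. The supremum is therefore the larger of the values at $z=0$ and as $z\to\infty$. This row allows negative coefficients, so on networks it applies to $\mathcal X^=$.

## 5. Conclusion

For coefficients with positive mean, the ratio $\rho_K$ bounds the error of the compact relaxation, and every smaller ratio is NP-hard to achieve. Under the Unique Games Conjecture, neither total unimodularity nor a restriction to three values per variable changes this threshold.

These are worst-case statements, and our networks are very large. Cutting planes may still help on particular instances. We leave open whether the same threshold holds when the random coefficients multiply arc flows, as in the minimum cost flow problem.

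## Appendix

The proof of Theorem 1 uses two known tools. For a function $f$ on a product probability space $\Omega^R$, the *total influence* is $\sum_iP(f(\omega)\ne f(\omega^{(i)}))$. Here $\omega^{(i)}$ is $\omega$ with coordinate $i$ resampled independently.

**Lemma 1** (Friedgut 1998; O'Donnell 2014, §10.3). *For all $\lambda,B,\gamma>0$ and every integer $k\ge1$, there is a $J$, independent of $R$, with the following property. Suppose that every point of the finite space $\Omega$ has probability at least $\lambda$, and that $f:\Omega^R\to\mathbb Z$ takes at most $k$ values and has total influence at most $B$. Then $f$ agrees, with probability at least $1-\gamma$, with an integer-valued function of at most $J$ coordinates.*

The cited theorem is the two-valued case. Applying it to the indicator of each value, with error $\gamma/k$, gives this form.

The second tool is degree reduction by expanders (cf. Moshkovitz and Raz 2010). We include a proof because the degree must not depend on $\eta$ or $R$.

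**Lemma 2.** *For each $\delta>0$ there is a $D$ such that any unique game can be converted in polynomial time into a $D$-regular one with the same label set. The value does not decrease, and it increases by at most $\delta$.*

*Proof.* For some $d=d(\delta)$, there are efficiently constructible $d$-regular multigraphs of every order, with loops allowed, whose transition matrices have norm at most $\delta/2$ on vectors with sum zero. For each vertex $u$, place such a graph on the set of edges at $u$.

The new vertices are the pairs $(u,e)$ with $e$ an edge at $u$. For each old edge $e=(u,v)$, take every neighbor $e'$ of $e$ in the expander at $u$ and every neighbor $e''$ of $e$ in the expander at $v$. Join $(u,e')$ to $(v,e'')$ with the permutation of $e$. The new game is $d^2$-regular. Copying labels shows that its value is at least the old value.

Conversely, fix a labeling of the new game. Let $w_u$ be the distribution of labels over all copies of $u$, and let $w_{u,e}$ be their distribution over the expander neighbors of $e$. The satisfied fraction is the average of $\langle\pi w_{u,e},w_{v,e}\rangle$ over old edges.

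The average of $\|w_{u,e}-w_u\|_2^2$ over the edges at $u$ is at most $(\delta/2)^2$, and probability vectors have norm at most $1$. So the satisfied fraction is at most $\delta$ plus the average of $\langle\pi w_u,w_v\rangle$. The latter is the expected value in the old game of drawing each label independently from $w_u$. □

### Proof of Theorem 1

**Step 1: Constants.** Write $m=p/q$ with integers $1\le p\le q$, and let $N=Kq$. Note that $N\ge2p$. Choose the following constants in order.

- Let $\gamma>0$ be rational, with $\gamma\le\min\{\varepsilon/36,1/2\}$.
- Let $H$ be a multiple of $q$ such that $I=\{q,\dots,H-2q\}$ has $|I|\ge q(K+2)/\gamma$.
- Let $J\ge1$ be given by Lemma 1 for $\lambda=\gamma/N$, $B=4H(K+1)/(\gamma q)$, error $\gamma$, and $k=K+2$.
- Let $\delta=\gamma/(8J^2)$, and let $D$ be given by Lemma 2.
- Let $\eta=\gamma/(D+1)^{H+N+1}$.

None of these depends on $R$. By Lemma 2, we may start from a $D$-regular game on a vertex set $V$, whose value is either at least $1-\eta$ or at most $\gamma/(4J^2)$. We use each edge in both orientations, $(u,v,\pi)$ and $(v,u,\pi^{-1})$. Each endpoint of a uniformly random oriented edge is then uniform on $V$.

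**Step 2: The network.** Let $\Omega=\mathbb Z_N\cup\{*\}$, where $*$ is an erased symbol that is unchanged by addition. For words in $\Omega^R$, write $\omega\preceq\omega'$ if $\omega$ is obtained from $\omega'$ by erasing some entries. Let $\omega-p$ denote subtraction of $p$ from every entry, and define $\pi\omega$ by $(\pi\omega)_{\pi(i)}=\omega_i$.

For real $t\in[0,H]$, let $s(t)=\gamma(1-t/(2H))$. Let $\nu_t$ be the product law under which each entry is $*$ with probability $s(t)$, and is otherwise uniform on $\mathbb Z_N$. Each symbol has probability at least $\gamma/N$. The law $\nu_t$ is invariant under $\omega\mapsto\omega-p$ and under permutations of the coordinates.

The nodes are the triples $(u,t,\omega)\in V\times\{0,\dots,H\}\times\Omega^R$, and the deadline is $T=H/q+K$. Whenever both ends exist, we include these fixed activities:

(i) $(u,t,\omega)\to(u,t+1,\omega)$, of duration $0$;

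(ii) $(u,t,\omega)\to(u,t,\omega')$ for $\omega\preceq\omega'$ and $\omega\ne\omega'$, of duration $0$;

(iii) $(u,t,\omega)\to(u,t+q,\omega)$, of duration $1$;

(iv) $(u,t,\omega)\to(v,t+q,\pi\omega)$ for each oriented edge $(u,v,\pi)$, of duration $1$.

Let $Q$ be a common denominator of the numbers $\nu_t(\omega)$, $t\in I$. For each $u\in V$, $t\in I$, and $\omega$, include $Q\nu_t(\omega)$ parallel flexible activities

$$(u,t,\omega)\to(u,t+p,\omega-p).$$

A uniformly random flexible activity thus has $u$ and $t$ independent and uniform, and $\omega\sim\nu_t$.

Every arc either increases $t$, or keeps $t$ and removes erasures. Hence the network is acyclic. For fixed $R$, it has polynomial size. The schedule $S(u,t,\omega)=\lfloor t/q\rfloor$ shows that $\mathcal X^=$ is nonempty.

**Step 3: Properties of every schedule.** Fix a schedule $S$. Following the arcs (iii) backward and forward gives

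$$\lfloor t/q\rfloor\le S(u,t,\omega)\le K+\lceil t/q\rceil. \tag{8}$$

In particular, $S(u,t,\cdot)$ takes at most $K+2$ values, and $\tau_i(S)\le K+2$ for every $i$.

We couple the laws $\nu_t$ as follows. Let $\xi=(a_i,r_i)_{i\in[R]}$, where all entries are independent, $a_i$ is uniform on $\mathbb Z_N$, and $r_i$ is uniform on $[0,1]$. Let $\omega(t)_i=*$ if $r_i\le s(t)$, and $\omega(t)_i=a_i$ otherwise. Then $\omega(t)\sim\nu_t$, and $\omega(t)\preceq\omega(t')$ for $t\le t'$. Define $\pi\xi$ in the same way as $\pi\omega$.

Write $S_{u,t}(\xi)=S(u,t,\omega(t))$. For integers $0\le t\le H-q$, real $t'\in[t,t+q]$, and oriented edges $(u,v,\pi)$, the arcs (ii)–(iv) give

$$S_{u,t}(\xi)\le S(u,t,\omega(t'))\le S_{u,t+q}(\xi)-1,\qquad S_{u,t}(\xi)\le S_{v,t+q}(\pi\xi)-1. \tag{9}$$

Let $M(t)=E_{u,\xi}S_{u,t}(\xi)$ and $g(t)=M(t+q)-M(t)-1\ge0$. A nonnegative integer variable is nonzero with probability at most its mean. For a random vertex and a random oriented edge, respectively, we get

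$$P\big(S_{u,t}(\xi)\ne S_{u,t+q}(\xi)-1\big)\le g(t),\qquad P\big(S_{u,t}(\xi)\ne S_{v,t+q}(\pi\xi)-1\big)\le g(t). \tag{10}$$

By (8), $M(t)-t/q\in[-1,K+1]$. Telescoping therefore gives

$$\sum_{t=0}^{H-q}g(t)\le q(K+2)\le\gamma|I|,\qquad \Big|\sum_{t\in I}\big(M(t+p)-M(t)-m\big)\Big|\le p(K+2)\le\gamma|I|. \tag{11}$$

By shift invariance, the average entry $\bar\tau$ of $\tau(S)$ is the average over $t\in I$ of $E\,S(u,t+p,\omega(t))-M(t)$. Since $p\le q$, the arcs (ii) and (iii) give

$$S_{u,t+p-q}+1\le S(u,t+p,\omega(t))\le S_{u,t+p}.$$

So the middle term has mean between $M(t+p)-g(t+p-q)$ and $M(t+p)$. With (11), this proves

$$|\bar\tau-m|\le2\gamma. \tag{12}$$

**Step 4: High value gives polarized regions.** Let $\ell$ violate at most a fraction $\eta$ of the edges. Let $\operatorname{dist}(u)$ be the graph distance from $u$ to the nearest endpoint of a violated edge, with $\infty$ allowed. Put

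$$\kappa(u,t)=\max\{0,\operatorname{dist}(u)+t-H\}.$$

For $a\in\mathbb Z_N$, let $[a]\in\{0,\dots,N-1\}$ be its representative, and set $[*]=0$. For $b\in\mathbb Z_N$, define

$$S^b(u,t,\omega)=\left\lfloor\frac{t+\min\{[\omega_{\ell(u)}+b],\ \kappa(u,t)\}}{q}\right\rfloor.$$

These times lie in $\{0,\dots,T\}$. Call the minimum in the numerator the *offset*.

The fixed activities are respected if the offset does not decrease along them. This is immediate for (i)–(iii). On an arc (iv) from a satisfied edge, $(\pi\omega)_{\ell(v)}=\omega_{\ell(u)}$, and $\kappa(v,t+q)\ge\kappa(u,t)$ because $\operatorname{dist}(v)\ge\operatorname{dist}(u)-1$. On an arc (iv) from a violated edge, the offset at the tail is $0$.

Along a flexible activity, $[\omega_{\ell(u)}+b]$ changes by $-p$, $0$, or $N-p$. The cap $\kappa$ either stays infinite or increases by an amount between $0$ and $p\le N-p$. Thus the offset changes by an amount in $[-p,N-p]$, and the numerator by an amount in $[0,N]$. Since $N=Kq$, it follows that $0\le\tau_i(S^b)\le K$. Hence $S^b$ is a schedule and $\tau(S^b)\in\mathcal X^=$.

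Now take a flexible activity with $\operatorname{dist}(u)\ge H+N$ and $\omega_{\ell(u)}\ne*$. The cap is inactive at both ends. The numerator increases by $N$ if $[\omega_{\ell(u)}+b]<p$, and is otherwise unchanged. For uniform $b$, this coordinate of $\tau(S^b)$ equals $K$ with probability $p/N=m/K$, and $0$ otherwise.

At most $\eta D|V|$ vertices lie on violated edges. The remaining flexible activities therefore form a fraction at most $\eta D(D+1)^{H+N}+\gamma\le2\gamma$. Together with (12), this shows that $\mathcal X^=$ and $\mathcal X^+$ are polarized.

**Step 5: Low value gives flat regions.** Suppose that the value is at most $\gamma/(4J^2)$, and let $S$ be any schedule.

Fix $u$ and an integer $0\le t\le H-q$, and let $f=S(u,t,\cdot)$. By (ii), $f$ is monotone with respect to $\preceq$. Differentiating the product measure gives Russo's formula:

$$\frac{d}{dt'}Ef(\omega(t'))=\frac{\gamma}{2H}\sum_iE\big[f(\omega^{i\to a})-f(\omega^{i\to*})\big].$$

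Here $\omega\sim\nu_{t'}$, $a$ is uniform on $\mathbb Z_N$, and the superscripts indicate replacement of entry $i$.

By (8) and the mean value theorem, the left side is at most $(K+1)/q$ for some $t'\in[t,t+q]$. Because $f$ is monotone and integer-valued,

$$P(f(\omega)\ne f(\omega^{(i)}))\le2P(f(\omega)\ne f(\omega^{i\to*}))\le2E\big[f(\omega^{i\to a})-f(\omega^{i\to*})\big].$$

So $f$ has total influence at most $B$ under $\nu_{t'}$.

Lemma 1 now gives a function $W_{u,t}(\xi)$ that differs from $S(u,t,\omega(t'))$ with probability at most $\gamma$. It depends only on the coordinates of $\xi$ in a set $A_{u,t}$, with $1\le|A_{u,t}|\le J$. Although $t'$ depends on $u$, inequality (9) holds pointwise for every $t'$. Hence (10) gives

$$P_{u,\xi}(W_{u,t}\ne S_{u,t})\le\gamma+g(t). \tag{13}$$

Fix $t\in I$. Label each vertex $u$ independently by a uniform element of $A_{u,t}\cup A_{u,t+q}$. An oriented edge with $\pi(A_{u,t})\cap A_{v,t+q}\ne\emptyset$ is then satisfied with probability at least $1/(4J^2)$. Such edges therefore form a fraction at most $\gamma$. On every other edge, $W_{u,t}(\xi)$ and $W_{v,t+q}(\pi\xi)$ depend on disjoint coordinates of $\xi$, so they are independent.

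For an integer random variable $W$, let $\Delta(W)=\min_kP(W\ne k)$. If $W'$ is independent of $W$, then $\Delta(W)\le P(W\ne W')$. Averaging over oriented edges and using (10) and (13), we obtain

$$E_u\Delta(W_{u,t})\le\gamma+P\big(W_{u,t}(\xi)\ne W_{v,t+q}(\pi\xi)-1\big)\le3\gamma+2g(t)+g(t+q).$$

One more use of (13) gives

$$E_u\Delta(S_{u,t})\le4\gamma+3g(t)+g(t+q).$$

By (11), the average of the right side over $t\in I$ is at most $8\gamma$.

Finally, choose a random flexible activity, and put $\omega'=\omega-p$. Its entry in $\tau(S)$ is

$$\big[S(u,t+p,\omega')-S(u,t,\omega')\big]+\big[S(u,t,\omega')-S(u,t,\omega)\big].$$

Both $\omega$ and $\omega'$ have law $\nu_t$, so the second bracket is nonzero with probability at most $16\gamma$. The arcs (i) and (ii) give $S(u,t+p,\omega(t))\le S_{u,t+q}$. By (10) and (11), the first bracket therefore exceeds $1$ with probability at most $\gamma$.

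Thus at most $17\gamma n$ entries of $\tau(S)$ exceed $1$. Every entry is at most $K+2$, so truncation at $K$ lowers the average by at most $34\gamma$. By (12), every point of $\mathcal X^+$ has $|\bar x-m|\le36\gamma\le\varepsilon$. Hence $\mathcal X^+$ and its subset $\mathcal X^=$ are flat. □

### Proof of Theorem 2

We use the following result of Guruswami and Sudan (2000). For a fixed prime $N$ and fixed $\gamma>0$, there are polynomial-time computable codes $C:\{0,1\}^k\to\mathbb Z_N^n$ with $k\le n\le\operatorname{poly}(k)$. Given any word, one can list in polynomial time all $w$ such that $C(w)$ agrees with it in at least $(1/N+\gamma)n$ positions.

We may assume that each codeword contains every symbol equally often. To arrange this, replace $C(w)$ by $(C(w),C(w)+1,\dots,C(w)+N-1)$. Sufficient agreement overall implies sufficient agreement in some block, so the new code can be decoded block by block.

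Assume without loss of generality that $\varepsilon\le m/K$, and take $\gamma=\varepsilon/(2N)$. Let $\Phi$ have $k$ variables. After adding dummy variables, we may assume that $r=\lfloor\varepsilon n\rfloor\ge\varepsilon n/2$.

Let $\mathbf v$ consist of $r$ entries equal to $K$, followed by $mn-Kr$ ones, followed by zeros. This is well defined because $N$ divides $n$ and $Kr\le mn\le n$. For an assignment $w$ and $b\in\mathbb Z_N$, define

$$h_i(w,b)=\begin{cases}K&\text{if }C(w)_i+b\in\{0,\dots,p-1\}\pmod N,\\0&\text{otherwise.}\end{cases}$$

Let $\mathcal X_\Phi$ consist of all permutations of $\mathbf v$, together with all $\mathbf h(w,b)$ for which $w$ satisfies $\Phi$.

Every point of $\mathcal X_\Phi$ has average exactly $m$. If $\Phi$ is unsatisfiable, the region is flat. If $w$ satisfies $\Phi$, the point $\mathbf h(w,b)$ with uniform $b$ shows that it is polarized.

It remains to solve (1). Renumber the positions so that $c_1\ge\dots\ge c_n$. The best permutation of $\mathbf v$ is then $\mathbf v$ itself, and its $j$th partial sum is

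$$\min\{Kj,\ j+(K-1)r,\ mn\}.$$

Suppose that $\mathbf h=\mathbf h(w,b)$ has $\mathbf c'\mathbf h>\mathbf c'\mathbf v$. The two vectors have equal totals, so summation by parts shows that some partial sum of $\mathbf h$ exceeds that of $\mathbf v$. The $j$th partial sum of $\mathbf h$ is at most $\min\{Kj,mn\}$. Hence, for some $j$,

$$\sum_{i\le j}h_i>j+(K-1)r\ge mj+r.$$

Each of the $p$ symbols that produce the value $K$ contributes $K$ per occurrence. Since $m=Kp/N$ and $Kp\le N$, some symbol $a$ occurs at least $(j+r)/N$ times among the first $j$ positions of $C(w)$. Some symbol $a'$ occurs at least $(n-j)/N$ times among the other positions. Thus $C(w)$ agrees in at least $(n+r)/N\ge(1/N+\gamma)n$ positions with the word that equals $a$ on the first $j$ positions and $a'$ elsewhere.

There are at most $nN^2$ such words. Decode each of them, and keep the listed assignments that satisfy $\Phi$. Compare $\mathbf v$ with $\mathbf h(w,b)$ for every retained $w$ and every $b$. This takes polynomial time, and it examines every point of $\mathcal X_\Phi$ that is better than $\mathbf v$. □
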